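# TRACE AND FROBENIUS BARRIERS FOR RESCALED ZEROTH-ORDER PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A zeroth-order (ZO) method can scale each coordinate of its perturbation and undo the scaling in its update, which changes the noise but not the mean step. We determine how much this can help on a quadratic with Hessian $H$. If the perturbation laws are chosen in advance, we find the exact optimal mean-square rate over all unbiased two-point estimators, and convergence is possible precisely for step sizes below $2/\operatorname{tr}H$. If a diagonal scaling reacts to the iterates, the trace is replaced by the Frobenius norm. Every such rule diverges almost surely above $3.57/\|H\|_F$. For diagonal $H$, an explicit rule that is given the gradient magnitudes converges in mean square at step sizes of order $1/\|H\|_F$, a speedup of order up to $\sqrt d$. The almost-sure threshold for diagonal $H$ is asymptotically $a_*/\|H\|_F$, with an explicit constant $a_*\approx1.53$.

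## 1 INTRODUCTION

Two-point ZO methods replace the gradient by a finite difference along one random direction (Nesterov & Spokoiny, 2017; Malladi et al., 2023). The resulting noise limits the step size. Gradient descent tolerates steps up to $2/\lambda_{\max}(H)$, whereas isotropic ZO descent loses mean-square stability slightly below $2/\operatorname{tr}H$ (Song et al., 2026).

Most adaptive ZO methods respond by preconditioning the mean step (Zhao et al., 2025). The SWIZO\* variant of Anonymous (2026) does something different. It queries along $M_t^{1/2}z_t$ and moves along $M_t^{-1/2}z_t$, where the diagonal matrix $M_t$ comes from a sample-wise second-moment state. Its mean step is the plain gradient step, so any benefit must come from redistributing noise. Its convergence bound is best at $M_t=I$, and on the reported test functions it behaves like the isotropic method. This leaves a question: **how fast could this update be with the best possible state?**

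A one-step analysis suggests that little can be gained. If $H=I$ and all gradient coordinates have equal magnitude, no diagonal scaling lowers the expected loss at a step size above $2/(d+2)$. We show that steps of order $1/\sqrt d$ can nevertheless converge, and that this order is optimal. Our contributions are as follows:

- We find the exact optimal worst-case error, at every horizon, over all predetermined sequences of unbiased two-point estimators. Their stability threshold is $2/\operatorname{tr}H$.
- We prove that no diagonal feedback rule, including SWIZO\* with any hyperparameters, is stable beyond order $1/\|H\|_F$. For diagonal Hessians we attain this order in mean square and find the sharp almost-sure constant.
- We bound the gain of any feedback rule by the speed at which its scaling changes.

## 2 RELATED WORK

**Zeroth-order rates and stability.** Rates governed by the Hessian trace were obtained by Yue et al. (2023) and Malladi et al. (2023), and under a pointwise trace-norm condition by Akiyama (2026). The closest work is Song et al. (2026), who compute exact mean-square thresholds for Gaussian directions and extend their framework to other fixed direction laws. These results analyze a given estimator. We optimize over estimators, allowing them to change with time or with the iterate.

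**Design of perturbations.** Ma & Huang (2025) minimize one-step variance when the query and update directions coincide. In that class the second moment is at least $d\|\nabla\mathcal L\|^2$, even if the gradient is known. Reciprocal scaling of the two factors of a rank-one estimator appears in online recurrent learning, as does one-step variance minimization through singular values (Tallec & Ollivier, 2018; Cooijmans & Martens, 2019; Benzing et al., 2019). Our optimal predetermined estimator samples eigenvectors non-uniformly, in the spirit of Nesterov (2012) and Kovalev et al. (2018). Dbouk et al. (2026) study how little coordinate information ZO second moments contain. We ask what perfect information would be worth.

**Multiplicative noise.** Stabilization by noise, and its analysis through logarithms and small moments, is classical (Khasminskii, 2012). We borrow the sum-of-square-roots potential from HaoChen et al. (2021), who use it to study the sparsity induced by label noise. Here the noise must also be allocated among coordinates so that the fourth power of this potential contracts.

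## 3 METHODS

Let $\mathcal L(\theta)=\frac12\theta^\top H\theta$ with $H\succ0$ and $d\ge2$. Let $h=(h_1,\dots,h_d)$ be the eigenvalues of $H$. Write $\mu=\min_jh_j$, $L=\max_jh_j$, $F=\|H\|_F$ and $g_t=H\theta_t$. Central differences are exact on quadratics, so the full-batch SWIZO\* step is

$$\theta_{t+1}=\theta_t-\eta\,\big(g_t^\top M_t^{1/2}z_t\big)\,M_t^{-1/2}z_t,\qquad z_t\sim\mathcal N(0,I).\tag{1}$$

As in Equation 2 and Theorem 2 of Anonymous (2026), the query and the update use the same $M_t$.

### 3.1 SCHEDULES AND FEEDBACK RULES

A *schedule* is a sequence of independent random matrices $R_t=v_tu_t^\top$ with $\mathbb ER_t=I$ and finite second moments. It queries along $u_t$ and sets $\theta_{t+1}=\theta_t-\eta R_tg_t$. The laws may depend on $t$, $H$, $\eta$ and the horizon, but not on the iterates. A *Gaussian schedule* is (1) with deterministic matrices $M_t\succ0$, not necessarily diagonal.

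A *feedback rule* is (1) with $M_t\succ0$ chosen from $H$ and the whole history, including $\theta_t$, before $z_t$ is drawn. It is *diagonal* if every $M_t$ is diagonal. We then write $M_{t,j}$ for the entries.

### 3.2 NOISE SHARES

Suppose that $H=\operatorname{diag}(h)$, that $M$ is diagonal, and that $g$ has no zero coordinate. Define

$$p_j=\frac{M_jg_j^2}{g^\top Mg},\qquad \tilde z_j=\operatorname{sign}(g_j)z_j,\qquad \xi=\sum_k\sqrt{p_k}\,\tilde z_k .$$

Then $\xi$ is standard normal, and (1) becomes

$$g_j^+=g_j\,(1-a_j\,\xi\tilde z_j),\qquad a_j=\frac{\eta h_j}{\sqrt{p_j}}.\tag{2}$$

Choosing $M$ therefore amounts to choosing the probability vector $p$. All relative noise levels $a_j$ can be made at most $a$ exactly when $\eta F\le a$. This is the origin of the Frobenius norm.

### 3.3 OVERALL PROCEDURE

Algorithm 1 splits the shares in half. The first half keeps every $a_j$ small, so that each $|g_j|^{1/2}$ contracts in expectation. The second half protects unusually large coordinates, which would otherwise dominate the second moment.

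**Algorithm 1** Diagonal feedback for diagonal $H$

**Require:** $\theta_0$, step size $\eta$, curvatures $h_j$, access to the magnitudes $|g_{t,j}|$

For $t=0,\dots,T-1$:

1. Set $q_j\leftarrow|g_{t,j}|^{1/2}/\sum_k|g_{t,k}|^{1/2}$ and $\bar h\leftarrow\sum_jq_jh_j$.
2. Set $p_j^\circ\leftarrow\frac12\big(h_j^2/F^2+q_jh_j/\bar h\big)$.
3. Set $M_{t,j}\leftarrow p_j^\circ/g_{t,j}^2$.
4. Take the step (1).

The algorithm represents an ideal state. Its inputs can be recovered from the finite differences of $4d$ isotropic steps (Appendix F), so its asymptotic rate is also attained by a rule that sees only function values. Such a rule could solve the quadratic outright, however. Our results describe the limits of the update (1), and make no claim about black-box query complexity.

### 3.4 CONVERGENCE ANALYSIS

Let $\Lambda=\operatorname{diag}(h)$, and let $\lambda_\pm$ be the largest eigenvalue of

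$$S_\pm=(I-\eta\Lambda)^2+\eta^2\big(hh^\top\pm\Lambda^2\big).$$

**Theorem 1 (Trace barrier).** *For every $\eta>0$ and $T\ge1$,*

$$\min_{\text{schedules}}\ \sup_{\theta_0\ne0}\ \frac{\mathbb E\|g_T\|^2}{\|g_0\|^2}=\lambda_-^T,$$

*and $\lambda_-<1$ if and only if $\eta\operatorname{tr}H<2$. For every Gaussian schedule the supremum is at least $\lambda_+^T$. For $M_t\equiv I$ it is $O(\lambda_+^T)$ as $T\to\infty$.*

The next three theorems use a generic initialization.

**Assumption 1.** *No coordinate of $g_0$ is zero.*

**Theorem 2 (Frobenius barrier).** *Let $\gamma$ be Euler's constant, so that $2e^\gamma<3.57$. For every $H\succ0$ and every diagonal rule,*

$$\liminf_{T\to\infty}\frac1T\log\|g_T\|\ge\log\frac{\eta F}{2e^\gamma}\quad\text{a.s.},\qquad \mathbb E\|g_T\|^2\ge\Big(\frac{\eta F}{2e^\gamma}\Big)^{2T}\min_jg_{0,j}^2 .$$

**Theorem 3 (Attainment).** *There is an absolute constant $c>0$ with the following property. Let $H$ be diagonal, and let each $M_{t,j}$ be within a factor $K\ge1$ of the value in Algorithm 1. If $\eta\le c/(K^2F)$, then*

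$$\mathbb E\|g_T\|^2\le d^3(1-\eta\mu)^T\|g_0\|^2 .$$

**Theorem 4 (Sharp constant).** *Let $H$ be diagonal. Let $\eta_{\rm as}$ be the supremum of the step sizes for which some diagonal rule gives $\theta_t\to0$ almost surely. Then, with an absolute implied constant,*

$$\eta_{\rm as}F=a_*+O\big(\sqrt{L/F}\big).$$

*Here $a_*=1/b_*\approx1.53$, where $b_*$ is the unique solution in $(0,1)$ of*

$$\int_0^{\pi/2}\frac{1-e^{-b\sin u}}{\sin u}\,du=\gamma+\log(2b).$$

**Theorem 5 (Speed limit).** *There is a matrix $P\succ0$, depending only on $H$ and $\eta$, with the following property. Suppose a feedback rule has $M_0=I$, $M_t\preceq I$ and $M_{t+1}\succeq e^{-\delta_t}M_t$, where $\delta_t$ is known after step $t$. Then*

$$\mathbb E\big[e^{\delta_0+\dots+\delta_{T-1}}\,\theta_T^\top P\theta_T\big]\ge\lambda_+^T\,\theta_0^\top P\theta_0 .$$

The proofs are in Appendices A–E.

## 4 RESULTS

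This section derives consequences of the theorems and then varies their hypotheses.

### 4.1 COMPARISON OF THE THREE REGIMES

All these methods follow gradient descent in conditional mean. Jensen's inequality therefore gives $\mathbb E\|g_T\|^2\ge\|(I-\eta H)^Tg_0\|^2$. From a generic start, convergence thus requires $\eta<2/L$, and the asymptotic contraction factor is at least $1-2\eta\mu$. At $\eta=1/\operatorname{tr}H$, the inequality $hh^\top\preceq(\operatorname{tr}H)\Lambda$ gives $1-\lambda_-\ge\mu/\operatorname{tr}H$. Combining these facts with Theorems 1–3 and Proposition 1 below yields Table 1.

Table 1: Optimal mean-square behavior. In the middle row, the upper bounds hold for every $H$ and are attained for diagonal $H$.

| Choice of perturbation | Largest stable step | Best value of 1 − contraction factor |
|---|---|---|
| Any schedule | $2/\operatorname{tr}H$ | $\Theta(\mu/\operatorname{tr}H)$ |
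| Diagonal feedback | $\Theta(1/F)$ | $\Theta(\mu/F)$ |
| Full-matrix feedback | $\Theta(1/L)$ | $\Theta(\mu/L)$ |

For $H=I$, Algorithm 1 reduces $\mathbb E\|g\|^2$ by a factor $\varepsilon$ in $O(\sqrt d\log(d/\varepsilon))$ steps. Every schedule needs $\Omega(d\log(1/\varepsilon))$ steps in the worst case.

### 4.2 CONSEQUENCES FOR EXISTING METHODS

**Isotropic descent.** With $s=1/(1+\eta L)$, direct expansion gives

$$I-S_+(s\eta)=s^2\big(I-S_-(\eta)\big)+2s\eta\Lambda\big((1-s)I-s\eta\Lambda\big)\succeq s^2\big(I-S_-(\eta)\big).$$

A convergent schedule has $\eta L<2L/\operatorname{tr}H$. So no schedule improves on the contraction gap of tuned isotropic descent by more than a factor $(1+2L/\operatorname{tr}H)^2$, even when designed with full knowledge of $H$.

**SWIZO\*.** This method starts from $\Sigma_0=I$ and sets

$$\Sigma_{t+1,j}=\rho\Sigma_{t,j}+(1-\rho)s_tz_{t,j}^2,\qquad M_{t,j}^{-1}=1+\Sigma_{t,j}-\min_k\Sigma_{t,k},$$

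where $s_t$ is the mean squared per-sample difference. Since $\min_k\Sigma_{t+1,k}\ge\rho\min_k\Sigma_{t,k}$, we have $1\le M_{t+1,j}^{-1}\le M_{t,j}^{-1}+(1-\rho)s_tz_{t,j}^2$. Theorem 5 therefore applies with

$$\delta_t=\log\big(1+(1-\rho)s_t\|z_t\|_\infty^2\big).$$

Testing $S_+$ on $h$ gives $\lambda_+\ge1-2\eta L+\eta^2F^2$. Hence, when $L\ll F$, mean-square stability at $\eta=a/F$ is impossible if every $\delta_t$ is at most a fixed number below $\log(1+a^2)$. To reach the Frobenius scale, the state must be able to change by a constant factor in one step.

### 4.3 ABLATION

The following propositions are proved in Appendix F.

**Effect of the diagonal restriction.** Full matrices remove the dependence on dimension.

**Proposition 1.** *For any $H\succ0$ and $\eta\le1/(4L)$, the rule $M_t=I-(1-\frac1d)g_tg_t^\top/\|g_t\|^2$ gives $\mathbb E\mathcal L(\theta_T)\le(1-\eta\mu)^T\mathcal L(\theta_0)$.*

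**Effect of coupling.** Almost-sure convergence at the Frobenius scale survives weak coupling of dimension-independent strength.

**Proposition 2.** *There are absolute constants $a_0,\varepsilon_0>0$ with the following property. Suppose $\sum_{j\ne k}|H_{jk}|^{1/2}\le\varepsilon_0H_{kk}^{1/2}$ for all $k$. Under Assumption 1, the rule $M_{t,j}=H_{jj}^2/g_{t,j}^2$ converges almost surely at $\eta=a_0(\sum_jH_{jj}^2)^{-1/2}\ge a_0/F$.*

**Effect of a second direction.** The trace barrier is specific to one direction per step. With two directions, a predetermined sequence can match gradient descent, although our construction becomes exponentially ill-conditioned in $t$.

**Proposition 3.** *Suppose the $h_j$ are distinct and $\eta h_j\ne1$ for all $j$. There are independent matrices $R_t$ of rank at most two, with $\mathbb ER_t=I$, such that on every sample path*

$$\|\theta_T\|\le C_{H,\eta}\,T^{d-1}\,\|I-\eta H\|^T\|\theta_0\|\qquad(T\ge1).$$

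## 5 CONCLUSION

Rescaling an unbiased perturbation according to a plan cannot pass the trace barrier. Diagonal feedback can pass it, but not beyond the Frobenius scale. Our analysis covers quadratics with exact function values, a constant step size and no momentum, so it does not address gains from reducing mini-batch noise. For strongly coupled Hessians, we have not determined where the diagonal-feedback threshold lies between the orders $1/\operatorname{tr}H$ and $1/F$.

## A PROOF OF THEOREM 1

Both classes of schedules are invariant under rotations, so assume $H=\Lambda$. Take the sign $-$ for general schedules and $+$ for Gaussian ones, and write $S,\lambda$ for $S_\pm,\lambda_\pm$. The matrix $S$ has nonnegative diagonal entries and positive off-diagonal entries. It therefore has a positive unit eigenvector $x$ with eigenvalue $\lambda$.

*Lower bound.* Set $W_T=H^2$ and

$$W_t=\mathbb E\big[(I-\eta R_tH)^\top W_{t+1}(I-\eta R_tH)\big].$$

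By independence, $\mathbb E\|g_T\|^2=\theta_0^\top W_0\theta_0$.

Each $W_t$ is positive definite, by backward induction. Otherwise some $y\ne0$ would satisfy $y=\eta R_tHy$ almost surely. The rank-one matrix $R_t$ would then have range $\mathbb Ry$ almost surely, contradicting $\mathbb ER_t=I$ and $d\ge2$.

Write $W_t=U_t^\top U_t$, with $U_t$ upper triangular and with positive diagonal. Put $m_{t,j}=(U_t)_{jj}^2/(U_{t+1})_{jj}^2$. For $y\ge0$, let

$$Y=U_t^{-1}\operatorname{diag}\big(\sqrt{m_{t,j}}\,y_j\big).$$

This matrix is upper triangular with diagonal entries $y_j/(U_{t+1})_{jj}$. Write $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|_F^2$. Then

$$\begin{aligned}\sum_jm_{t,j}y_j^2=\operatorname{tr}(Y^\top W_tY)&=\|U_{t+1}(I-\eta H)Y\|_F^2+\eta^2\operatorname{Var}(U_{t+1}R_tHY)\\&\ge\sum_j(1-\eta h_j)^2y_j^2+\eta^2\Big((h^\top y)^2\pm\sum_jh_j^2y_j^2\Big)=y^\top Sy .\end{aligned}$$

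The inequality keeps only the diagonal entries in the first term and applies Lemma 1 to the second.

Now take $y_j=x_j/\sqrt{m_{t,j}}$. The weights $S_{ik}x_ix_k/\lambda$ sum to one, and both marginals equal $(x_j^2)_j$. The weighted AM–GM inequality, used in the spirit of Kingman (1961), gives

$$1\ge\sum_{i,k}\frac{S_{ik}x_ix_k}{\sqrt{m_{t,i}m_{t,k}}}\ge\lambda\prod_jm_{t,j}^{-x_j^2}.$$

Multiplying over $t$ shows that $\prod_tm_{t,j}\ge\lambda^T$ for some $j$. For $\theta_0=e_j$,

$$\mathbb E\|g_T\|^2=(W_0)_{jj}\ge(U_0)_{jj}^2=h_j^2\prod_tm_{t,j}\ge\lambda^T\|g_0\|^2 .$$

*Attainment.* For the sign $-$, let $R_t=e_je_j^\top/p_j$ with probability $p_j=h_jx_j/h^\top x$. Each step multiplies $\mathbb E\theta_j^2$ by

$$1-2\eta h_j+\eta^2h_j^2/p_j=(S_-x)_j/x_j=\lambda_-.$$

For $M_t\equiv I$, the $j$th coordinate of the estimator has variance $\|g\|^2+g_j^2$. Each step therefore multiplies the vector $(h_j\mathbb E\theta_j^2)_j$ by $S_+$, which gives $O(\lambda_+^T)$.

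Finally, $S_-\prec I$ means $\eta hh^\top\prec2\Lambda$. This is equivalent to $\eta h^\top\Lambda^{-1}h=\eta\operatorname{tr}H<2$. □

**Lemma 1.** *Let $U,V$ be upper triangular, and let $\ell$ be the diagonal of $UV$. If $R$ has rank at most one and $\mathbb ER=I$, then $\operatorname{Var}(URV)\ge\|\ell\|_1^2-\|\ell\|_2^2$. If $R=M^{-1/2}zz^\top M^{1/2}$ with $z\sim\mathcal N(0,I)$, then $\operatorname{Var}(URV)\ge\|\ell\|_1^2+\|\ell\|_2^2$.*

*Proof.* Let $\sigma_i$ be the singular values of $UV$. On rank-one matrices, the Frobenius norm equals the nuclear norm $\|\cdot\|_*$. Jensen's inequality thus gives

$$\operatorname{Var}(URV)\ge\|UV\|_*^2-\|UV\|_F^2=2\sum_{i<k}\sigma_i\sigma_k.$$

The second compound matrix of $UV$ has singular values $\sigma_i\sigma_k$. Its diagonal entries are the principal $2\times2$ minors $\ell_i\ell_k$. A nuclear norm is at least the sum of the absolute diagonal entries, so $\sum_{i<k}\sigma_i\sigma_k\ge\sum_{i<k}|\ell_i\ell_k|$. This proves the first claim.

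For the second claim, the Gaussian fourth-moment formula gives

$$\operatorname{Var}(URV)=\|UM^{-1/2}\|_F^2\,\|M^{1/2}V\|_F^2+\|UV\|_F^2\ge\|UV\|_*^2+\|UV\|_F^2\ge\|\ell\|_1^2+\|\ell\|_2^2.\quad\square$$

## B PROOF OF THEOREM 2

Define the probability vector $w_j=\sum_kH_{jk}^2/F^2$ and the potential $\Psi_t=\sum_jw_j\log|g_{t,j}|$. Note that $\Psi_t\le\log\|g_t\|$.

Condition on the past and drop the index $t$. By (1),

$$g_j^+=g_j-\sigma_j\,\xi\zeta_j,\qquad\sigma_j^2=\eta^2\,(g^\top Mg)\sum_k\frac{H_{jk}^2}{M_k},$$

where $\xi$ and $\zeta_j$ are jointly Gaussian and each is standard normal. Their product has no atoms, so all coordinates remain nonzero almost surely.

Concavity of the logarithm gives

$$\log(g^\top Mg)\ge\sum_kw_k\log\frac{M_kg_k^2}{w_k},$$

$$\log\sum_k\frac{H_{jk}^2}{M_k}\ge\log(w_jF^2)-\sum_k\frac{H_{jk}^2}{w_jF^2}\log M_k .$$

Average the second inequality with weights $w_j$ and add the first. Symmetry of $H$ gives $\sum_jH_{jk}^2=w_kF^2$, so all terms involving $M$ cancel. The terms $w_j\log w_j$ also cancel, leaving

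$$\sum_jw_j\log\sigma_j\ge\Psi+\log(\eta F).$$

We have $\log|g_j^+|=\log\sigma_j+\log|g_j/\sigma_j-\xi\zeta_j|$. Lemma 2 therefore yields

$$\Psi_{t+1}\ge\Psi_t+\log\frac{\eta F}{2e^\gamma}+\Delta_t,$$

where $\Delta_t$ is $\Psi_{t+1}$ minus its conditional mean. By Lemma 2 and Minkowski's inequality, these martingale differences have uniformly bounded second moments. Hence $T^{-1}\sum_{t<T}\Delta_t\to0$ almost surely, which proves the first claim.

For the second claim, sum over $t$ and apply Jensen's inequality to $\mathbb E\|g_T\|^2\ge\mathbb Ee^{2\Psi_T}$. □

**Lemma 2.** *Let $\xi,\zeta$ be jointly Gaussian standard normals with correlation $r$, and let $\psi_r(b)=\mathbb E\log|b-\xi\zeta|$. For all real $b$,*

$$\psi_r(b)\ge-\gamma-\log2,\qquad|\psi_r(b)-\psi_0(b)|\le\sqrt{2|r|},$$

*and the variance of $\log|b-\xi\zeta|$ is bounded by an absolute constant. Moreover, $\psi_0(0)=-\gamma-\log2$ and $\psi_0'(b)=\int_0^{\pi/2}e^{-b\sin u}\,du$ for $b>0$.*

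*Proof.* In polar coordinates, $\xi\zeta$ has the law of $\mathcal E(r+\cos\Theta)$, where $\mathcal E\sim\operatorname{Exp}(1)$ and $\Theta$ is an independent uniform angle. We use the classical identity

$$\mathbb E\log|x-\cos\Theta|=G(x)-\log2,\qquad G(x)=\operatorname{arccosh}\max(|x|,1).$$

Since $\mathbb E\log\mathcal E=-\gamma$,

$$\psi_r(b)=-\gamma-\log2+\mathbb E\,G(b/\mathcal E-r).$$

We have $G\ge0$. Concavity of $\operatorname{arccosh}$ and $\cosh s\ge1+s^2/2$ give $|G(x)-G(y)|\le\sqrt{2|x-y|}$. This proves both inequalities. For $r=0$, the formula gives $\psi_0(0)$ and

$$\psi_0'(b)=\int_0^b\frac{e^{-s}}{\sqrt{b^2-s^2}}\,ds,$$

and we substitute $s=b\sin u$.

For the variance, put $x=b/\mathcal E-r$ and factor

$$|b-\mathcal E(r+\cos\Theta)|=\max(|b-r\mathcal E|,\mathcal E)\cdot\frac{|x-\cos\Theta|}{\max(|x|,1)}.$$

The logarithm of the first factor differs from the constant $\log\max(|b|,1)$ by at most $\log2+|\log\mathcal E|$. The second factor is at most $2$, and it falls below $s$ with probability $O(\sqrt s)$, uniformly in $x$. Both logarithms thus have bounded variance. □

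## C PROOF OF THEOREM 3

Throughout, $C$ denotes absolute constants, and $\|\cdot\|_4$ is the $L^4$ norm conditional on the past. Let $N=\sum_j|g_j|^{1/2}$. We show that $\mathbb E(N^+)^4\le(1-\eta\mu)N^4$. The theorem then follows from $\|g\|^2\le N^4\le d^3\|g\|^2$.

The actual shares satisfy $p_j\ge p_j^\circ/K^2$. The two halves of $p^\circ$ give, respectively,

$$a_j^2\le2K^2\eta^2F^2\le2c^2,\qquad\sum_jq_j^2a_j^2\le2K^2\eta^2\bar h\sum_jq_jh_j=2K^2\eta^2\bar h^2.\tag{3}$$

Put $A=\eta\bar h$ and $B=\sum_jq_ja_j^2$. Then $K^2A\le c$ and $B\le2c^2$.

Let $\omega(x)=|1-x|^{1/2}-1+x/2$. By (2),

$$Z:=\frac{N^+}N-1=-\frac\xi2\sum_jq_ja_j\tilde z_j+\sum_jq_j\,\omega(a_j\xi\tilde z_j).$$

We have $\mathbb E[a_j\xi\tilde z_j]=a_j\sqrt{p_j}=\eta h_j$. For small $c$, Lemma 3 applies to every $j$ and gives

$$\mathbb EZ\le-A/2-B/16 .$$

By (3), the Gaussian variable $\sum_jq_ja_j\tilde z_j$ has standard deviation at most $\sqrt2KA$. Hölder's and Minkowski's inequalities, with Lemma 3, give $\|Z\|_4\le C(KA+B)$. Hence $\|Z\|_4^2\le Cc(A+B)$, which is at most $1$ for small $c$.

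Using $(1+Z)^4\le1+4Z+8Z^2+3Z^4$, we obtain

$$\mathbb E(1+Z)^4\le1-2A-B/4+Cc(A+B)\le1-A\le1-\eta\mu$$

once $c$ is small enough. □

**Lemma 3.** *There is an absolute constant $a_0>0$ with the following property. For $0<a\le a_0$ and jointly Gaussian standard normals $\xi,\zeta$,*

$$\mathbb E\,\omega(a\xi\zeta)\le-a^2/16,\qquad\|\omega(a\xi\zeta)\|_4\le Ca^2 .$$

*Proof.* For all real $x$, we have $|\omega(x)|\le Cx^2$ and $\omega(x)\le-x^2/8+C|x|^3$. These bounds follow from Taylor's theorem for $|x|\le\frac12$ and from $|\omega(x)|\le C|x|$ elsewhere. Now use $\mathbb E(\xi\zeta)^2=1+2r^2\ge1$, where $r$ is the correlation, and $\mathbb E|\xi\zeta|^8\le\mathbb E\xi^{16}$. □

## D PROOF OF THEOREM 4

Let $\varphi(b)=\psi_0(b)-\log b$ and $\tau=\sqrt{2L/F}$. Here $w_j=h_j^2/F^2$. In (2), the correlation between $\xi$ and $\tilde z_j$ is $\sqrt{p_j}$. By Lemma 2, the conditional mean of $\log|g_j^+/g_j|$ is within $\sqrt2\,p_j^{1/4}$ of $\varphi(1/a_j)$.

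*Divergence.* For every probability vector $p$, Jensen's inequality gives

$$\sqrt2\sum_jw_jp_j^{1/4}\le\sqrt2\,\big(\max_jw_j\big)^{1/4}=\tau,$$

$$\sum_jw_j\log a_j=\log(\eta F)+\frac12\sum_jw_j\log\frac{w_j}{p_j}\ge\log(\eta F).$$

By Lemma 4, the conditional drift of $\Psi$ is at least $\kappa\log(\eta F/a_*)-\tau$. If $\eta F>a_*e^{\tau/\kappa}$, the martingale argument of Appendix B gives almost-sure divergence. Since $\tau\le\sqrt2$, it follows that $\eta_{\rm as}F\le a_*+O(\tau)$.

*Convergence.* Choose $M_{t,j}=h_j^2/g_{t,j}^2$. Then $p=w$ and $a_j=\eta F$ for all $j$. For each $j$, the factors in (2) are i.i.d. over time, and their mean log-modulus is at most $\varphi(1/(\eta F))+\tau$.

By Lemma 4, $\varphi'$ is bounded above by a negative constant on $[b_*,1]$. For small $\tau$, the mean is therefore negative at $1/(\eta F)=b_*+C\tau$, with $C$ a large absolute constant. The strong law of large numbers gives $g_t\to0$. For $\tau$ bounded away from zero, the bound $\eta_{\rm as}F\ge a_*-O(\tau)$ is trivial. □

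**Lemma 4.** *On $(0,1]$, we have $\varphi'<0$, and $\varphi$ has a unique zero $b_*$. There is $\kappa>0$ such that $\varphi(b)\ge\kappa\log(b_*/b)$ for all $b>0$.*

*Proof.* Let $J(b)=b\psi_0'(b)=\int_0^{\pi/2}be^{-b\sin u}\,du$, so that $b\varphi'(b)=J(b)-1$. The integrand increases in $b$ on $[0,1]$. From $2u/\pi\le\sin u\le u$ we get

$$J(1)\le\tfrac\pi2(1-e^{-1})<1,\qquad J(b)\ge1-e^{-\pi/2}>0.79\quad\text{for }b\ge1 .$$

In particular, $\varphi'<0$ on $(0,1]$.

The bound $e^{-s}\le1-s+s^2/2$ gives $\psi_0'(b)\le\pi/2-b+\pi b^2/8$. Consequently $J(0.7)<0.75$ and, after integration, $\psi_0(0.7)<-0.37<\log0.7$. Since $\varphi(0^+)=+\infty$, there is a unique zero $b_*$ in $(0,1]$, and $b_*<0.7$. By Lemma 2, $\varphi(b)=0$ is the equation in Theorem 4.

Set $\kappa=1-J(b_*)>0$. The derivative of $\varphi(b)+\kappa\log b$ is $(J(b)-J(b_*))/b$. By the bounds above, it is negative for $b<b_*$ and positive for all $b>b_*$. So $b_*$ is the global minimizer. □

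## E PROOF OF THEOREM 5

Work in an eigenbasis of $H$, and write $\lambda=\lambda_+$. Let

$$k_{ij}=(1-\eta h_i)(1-\eta h_j)+\eta^2h_ih_j.$$

The matrix $k$ is positive semidefinite, and $S_+=\operatorname{diag}(k_{jj})+\eta^2hh^\top$. The eigenvector equation $(\lambda-k_{jj})x_j=\eta^2h_j\,h^\top x$ shows that $\lambda>\max_jk_{jj}$ and $\sum_j\eta^2h_j^2/(\lambda-k_{jj})=1$. Define

$$\Omega_{ij}=\frac{\eta^2h_ih_j}{\lambda-k_{ij}}=\eta^2h_ih_j\sum_{n\ge0}\frac{k_{ij}^n}{\lambda^{n+1}} .$$

Then $\operatorname{tr}\Omega=1$. By the Schur product theorem, $\Omega\succeq0$, and the entrywise product $M\mapsto\Omega\circ M$ preserves the Loewner order.

We need a form of the inequality of Fiedler (1961). Write $\Omega=\sum_iy_iy_i^\top$ and $D_i=\operatorname{diag}(y_i)$. Since $\|X\|_F^2\ge\operatorname{tr}X^2$ for every real square matrix $X$,

$$\operatorname{tr}\big(M^{-1}(\Omega\circ M)\big)=\sum_i\|M^{1/2}D_iM^{-1/2}\|_F^2\ge\sum_i\operatorname{tr}D_i^2=1 .$$

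The estimator in (1) has conditional mean $g$ and conditional covariance

$$gg^\top+(g^\top Mg)M^{-1}.\tag{4}$$

For $W=\Omega\circ M$ we have $k\circ W=\lambda W-\eta^2HMH$. Therefore

$$\mathbb E\big[(\theta^+)^\top W\theta^+\big]=\theta^\top(k\circ W)\theta+\eta^2\operatorname{tr}(M^{-1}W)\,\theta^\top HMH\theta\ge\lambda\,\theta^\top W\theta .$$

Set $V_t=\theta_t^\top(\Omega\circ M_t)\theta_t$. Order preservation gives $e^{\delta_t}V_{t+1}\ge\theta_{t+1}^\top(\Omega\circ M_t)\theta_{t+1}$, and the right side has conditional mean at least $\lambda V_t$. Iterating gives $\mathbb E[e^{\delta_0+\dots+\delta_{T-1}}V_T]\ge\lambda^TV_0$.

Take $P=\Omega\circ I\succ0$. Then $V_0=\theta_0^\top P\theta_0$ and $V_T\le\theta_T^\top P\theta_T$. □

## F FURTHER PROOFS

**Proposition 1.** Here $g^\top Mg=\|g\|^2/d$ and $M^{-1}=I+(d-1)gg^\top/\|g\|^2$. By (4), the second moment of the estimator is at most $3gg^\top+\|g\|^2I/d$. Using $\|g\|^2\ge2\mu\mathcal L(\theta)$,

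$$\mathbb E\mathcal L(\theta^+)\le\mathcal L(\theta)-\eta(1-2\eta L)\|g\|^2\le(1-\eta\mu)\mathcal L(\theta).\quad\square$$

**Proposition 2.** Take $a_0$ from Lemma 3 and $\varepsilon_0=a_0^{3/2}/32$. Define $\xi$ and $\tilde z$ as in Section 3.2, and let $X_k=a_0\xi\tilde z_k$. The step is $\theta_k^+=\theta_k-g_kX_k/H_{kk}$, so

$$g_j^+=g_j(1-X_j)-\sum_{k\ne j}\frac{H_{jk}}{H_{kk}}\,g_kX_k .$$

With $N=\sum_j|g_j|^{1/2}$, subadditivity of the square root gives

$$N^+\le\sum_k|g_k|^{1/2}\big(|1-X_k|^{1/2}+\varepsilon_0|X_k|^{1/2}\big).$$

We have $\mathbb EX_k\ge0$ and $\mathbb E|X_k|^{1/2}\le\sqrt{a_0}$. Lemma 3 then yields $\mathbb EN^+\le(1-a_0^2/32)N$. Hence $\sum_tN_t<\infty$ almost surely. □

**Proposition 3.** We use the companion form familiar from pole assignment (Wonham, 1967). Let $Q=I-\eta H$. The matrix $Q^{-1}H$ has distinct eigenvalues, so in some basis it is a companion matrix $E+D$. Here $E$ is the lower shift, and $D$ has rank at most one.

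In that basis, let $E_t$ keep one uniformly chosen subdiagonal entry of $E$ and multiply it by $d-1$, independently over $t$. Define

$$R_t=Q^{t+1}(E_t+D)Q^{-t}H^{-1}.$$

This matrix has rank at most two and mean $I$. The vectors $y_t=Q^{-t}\theta_t$ satisfy

$$y_{t+1}=\big(I-\eta(E_t-E)\big)y_t.$$

The matrices $E_t-E$ are bounded and strictly lower triangular in a common basis, so any product of $d$ of them vanishes. Expanding the product over $t$ gives $\|y_T\|\le C_{H,\eta}T^{d-1}\|y_0\|$. □

**Recovering the inputs of Algorithm 1.** Allow an unknown minimizer, so that $g_t=h\odot\theta_t-\beta$ with $(h,\beta)\in\mathbb R^{2d}$ unknown. Each isotropic step reveals $z_t^\top(h\odot\theta_t-\beta)$, which is one linear equation in the unknowns.

Suppose $(h',\beta')\ne0$ lies in the null space of the equations collected before step $t$. Almost surely, $\theta_t$ and $\theta_{t+1}$ differ in every coordinate, so $h'\odot\theta-\beta'$ cannot vanish at both points. One of the next two equations therefore excludes $(h',\beta')$ almost surely. The null space loses at least one dimension every two steps, and $4d$ steps determine $(h,\beta)$. Theorem 3 then applies from $\theta_{4d}$, which has finite second moment and satisfies Assumption 1 almost surely. □
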